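# Beyond Reliable Links: The Price of Finite-time Convergence under Link Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

The Base-$(k+1)$ Graph of Takezawa et al. brings any number $n$ of nodes to their exact average in $O(\log_{k+1} n)$ rounds of maximum degree $k$, provided that every scheduled exchange takes place. We determine how many rounds are needed when exchanges can be lost. A sequence of graphs tolerates any $f$ failures if and only if it contains $f+1$ disjoint sets of edges, each of which guarantees the exact consensus by itself. Hence the optimal length is $\Theta((f+1)\log_{k+1} n)$, and it is exactly $(f+1)\log_2 n$ when $k=1$ and $n$ is a power of $2$. Our main result concerns edges that fail independently with probability $p\in[1/n,1/2]$. For every $n$ and $k$, the optimal length for success probability $1/2$ is

$$\Theta\big(\log_{\kappa} n\cdot\log_{1/p} n\big),\qquad \kappa=\min\{k+1,\,1/p\}.$$

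Thus, at any fixed failure rate, the exact consensus takes $\Theta(\log^2 n)$ rounds, whether a node has one neighbor per round or $n-1$. The upper bound comes from a new topology, the Overlap Graph, which consists of plain clique averages and a single additional edge.

## 1 Introduction

In decentralized learning, each node repeatedly replaces its parameter by a weighted average over its neighborhood. A well-chosen sequence of sparse graphs makes this process reach the global average exactly. The $1$-peer hypercube and $1$-peer exponential graphs do so in $\log_2 n$ rounds when $n$ is a power of $2$ [16, 20]. Takezawa et al. [17] removed this restriction: their Base-$(k+1)$ Graph takes at most $2\log_{k+1} n+2$ rounds for every $n$ and maximum degree $k$.

These constructions rely on exact cancellations, which one lost exchange can spoil. The Base-$(k+1)$ Graph does contain spare edges, which join nodes that already agree and which its authors keep because they help during training. One might hope that a few well-placed edges of this kind could also repair failures. Related problems encourage this hope. For example, a sorting network can tolerate $f$ skipped comparators in depth $O(\log n+f)$ [14].

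This leads to our question: *how long must a sequence of graphs be if it is to remain finite-time convergent when some of its edges fail?*

Table 1 gives the answer. Worst-case failures multiply the length. With one peer per round and $n$ a power of $2$, nothing protects against a single lost exchange faster than running the hypercube twice. Random failures at a fixed rate cost an additional factor of $\log n$. They also limit the benefit of a large degree, since raising $k$ beyond $1/p$ gains at most a constant factor. The lower bounds hold for all sequences of symmetric mixing matrices with arbitrary nonnegative weights.

**Table 1:** Optimal length for the exact consensus. Under random failures, the required success probability is $1/2$.

| Failures | Optimal Length | Maximum Degree | #Nodes $n$ |
|---|---|---|---|
| None [17] | $\Theta(\log_{k+1} n)$ | $k$ | Any |
| Any $f$ edges (Cor. 1) | $\Theta((f+1)\log_{k+1} n)$ | $k$ | Any |
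| Any $f$ edges (Cor. 1) | $(f+1)\log_2 n$ | $1$ | A power of $2$ |
| Rate $p\in[1/n,1/2]$ (Cor. 2) | $\Theta(\log_\kappa n\cdot\log_{1/p} n)$ | $k$ | Any |
| Fixed rate (Cor. 2) | $\Theta(\log^2 n)$ | Any | Any |

## 2 Related Work

**Finite-time Convergence.** Shi et al. [16] showed that pairwise averaging with weight $1/2$ can reach the exact consensus only when $n$ is a power of $2$, and that it then takes $\frac12 n\log_2 n$ exchanges. Janzer et al. [6] extended this lower bound to arbitrary pairwise weights and matched it up to $O(n)$ for every $n$. Constructions after [17] include further factorizations of the averaging matrix [7, 12] and a $\lceil\log_2 n\rceil$-round method with an auxiliary variable [2]. All of these assume reliable links. Fainman and Vlaski [5] analyzed learning with sequences whose product is only approximately the averaging matrix.

**Link Failures.** Our failure model is the standard symmetric one, for which Patterson et al. [13] studied mean-square convergence rates; see also [4]. Protocols that store running sums or flows can compensate for lost messages [1, 18], but they are not sequences of mixing matrices. We know of no earlier lower bound on the length of a finite-time convergent sequence that accounts for failures.

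**Fault-tolerant Networks.** The closest analogue is sorting with comparators that may do nothing, introduced by Yao and Yao [19]. For random faults at a constant rate, Leighton et al. [9] reduced the depth from the $O(\log^2 n)$ given by repetition to $O(\log n\log\log n)$. Our results rule out such an improvement for averaging.

**Techniques.** We use the classical duality between shortest paths and disjoint cuts [15], which also underlies the length-width bound of Moore and Shannon [10]. Lemma 3 is a weighted, arbitrary-degree version of the counting bounds in [6, 16]. A related entropy argument appears in [11].

## 3 Preliminary and Notation

**Notation.** Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, $k\in[n-1]$, and $J=\frac1n\mathbf 1\mathbf 1^\top$. Let $h(w)=w\ln\frac1w+(1-w)\ln\frac1{1-w}$ be the binary entropy. Define

$$\gamma_1=2,\qquad \gamma_k=\frac{k^k}{(k-1)^{k-1}}\quad(k\ge2).$$

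Then $2\le\gamma_k\le3k\le(k+1)^2$. Implied constants are absolute unless a parameter is said to be fixed.

**Topology.** Let $\mathcal G=(G^{(1)},\dots,G^{(m)})$ be a sequence of undirected weighted graphs on $[n]$. We call $m$ its length. Its edge set $E$ is the disjoint union of the edge sets $E^{(t)}$ of the rounds, so two uses of the same link are different edges. Self-loops are not counted as edges.

An edge $e$ has a round $t(e)$, a weight $w_e>0$, and a vector $u_e\in\mathbb R^n$ that is $1$ at one endpoint, $-1$ at the other, and $0$ elsewhere. In each round, the weights at each node sum to at most $1$. The mixing matrix of round $t$ is

$$W^{(t)}=I-\sum_{e\in E^{(t)}}w_eu_eu_e^\top. \tag{1}$$

Every symmetric doubly stochastic matrix has this form. We write $W^{(a:b)}=W^{(a)}\cdots W^{(b)}$, which is $I$ if $a>b$.

**Definition 1.** $\mathcal G$ is *finite-time convergent*, or *exact* for short, if $W^{(1:m)}=J$.

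**Failures.** When an edge fails, each endpoint uses its own parameter in place of the missing one, so the edge's term disappears from Eq. (1). For $C\subseteq E$, let $\mathcal G[C]$ be the sequence in which only the edges of $C$ work. We do not consider one-sided losses, because they change the sum of the parameters and no later mixing can restore it.

**Definition 2.** $\mathcal G$ is *$f$-resilient* if $\mathcal G[E\setminus F]$ is exact whenever $|F|\le f$. It is *$(p,\epsilon)$-reliable* if it is exact with probability at least $1-\epsilon$ after each edge fails independently with probability $p$. The minimum lengths of such sequences with maximum degree at most $k$ are denoted by $T_{\rm adv}(n,k,f)$ and $T_{\rm rand}(n,k,p,\epsilon)$, respectively.

We always assume $p,\epsilon\in(0,1/2]$ and write $\kappa=\min\{k+1,1/p\}$. Because $WJ=JW=J$ for every mixing matrix $W$, a concatenation of sequences is exact as soon as one of them is exact. We call this property *absorption*.

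## 4 Construction of Reliable Sequences of Graphs

A *clique round* is a graph consisting of disjoint cliques, each of which averages its nodes uniformly. Such a round can be protected by repeating it, because averaging twice has the same effect as averaging once.

The Base-$(k+1)$ Graph cannot be protected in this way. For example, when $k=1$ and $n=2^d-1$, one of its rounds has $(n-1)/2$ edges of weight $2^{d-1}/n$, and repeating such an edge changes the result. We therefore construct a topology that has only one edge outside its clique rounds.

### 4.1 Overlap Graph

Let $b\ge2$ be a power of $2$, and let $S$ be a set of $N=2^d$ nodes. Label the nodes by $d$-bit strings, and split the bit positions into $\lceil\log_b N\rceil$ groups of at most $\log_2 b$ positions. For each group in turn, average over the sets of nodes whose labels agree outside that group. This averages $S$ in $\lceil\log_bN\rceil$ clique rounds, with cliques of size at most $b$. It is a version of the Hyper-hypercube Graph of [17], and we denote it by $\mathcal H_b(S)$.

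If $n$ is a power of $2$, the Overlap Graph $\mathcal O_b$ is $\mathcal H_b([n])$. Otherwise, write $n=N+r$, where $N$ is a power of $2$ and $0<r<N$, and put

$$j=\lfloor rN/n\rfloor,\qquad \theta=rN/n-j.$$

Then $\mathcal O_b$ consists of the following steps.

- **Step 1.** Apply $\mathcal H_b$ to $S_1=\{1,\dots,N\}$ and then to $S_2=\{r+1,\dots,n\}$.
- **Step 2.** Use one round whose only edge is $(1,r+1)$, with weight $\theta$.
- **Step 3.** Apply $\mathcal H_b$ to $S_3=\{r-j+1,\dots,n-j\}$.
- **Step 4.** Apply $\mathcal H_b$ to any set $S_4$ of $N$ nodes that contains $[n]\setminus S_3$.

Giving a subset the correct sum and then averaging it is an idea from [17]. Here, Step 1 leaves at most two distinct parameters in the whole network, so one edge is enough to correct the sum.

For example, let $n=7$. We average $\{1,2,3,4\}$ and then $\{4,5,6,7\}$. Next, we use the edge $(1,4)$ with weight $5/7$. Finally, we average $\{3,4,5,6\}$ and then $\{1,2,3,7\}$.

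**Theorem 1.** *For every $n$, the Overlap Graph $\mathcal O_b$ is finite-time convergent and has maximum degree at most $b-1$. It consists of at most $4\lceil\log_b n\rceil$ clique rounds and at most one further edge.*

For $b=2$, all edges but at most one have weight $1/2$. By [16], the exception is unavoidable unless $n$ is a power of $2$.

### 4.2 Repeated Overlap Graph

Large cliques shorten $\mathcal O_b$, but they are more likely to contain a failed edge. We take $b$ to be the largest power of $2$ such that

$$b\le\min\big\{k+1,\ \max\{2,p^{-1/4}\}\big\}. \tag{2}$$

Let $\mathcal O_b^R$ be obtained from $\mathcal O_b$ by repeating each clique round $R$ times in a row. The edge of Step 2 is not repeated. Concatenating copies of $\mathcal O_b^R$ gives the following bounds.

**Theorem 2.** *Suppose that $p\ge1/n$. For every $n$ and $k$,*

$$T_{\rm rand}(n,k,p,\epsilon)=O\big(\log_\kappa n\cdot\log_{1/p}n\cdot\lceil\log_{1/p}(1/\epsilon)\rceil\big).$$

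*If $n$ is a power of $2$, then $T_{\rm rand}(n,k,p,\epsilon)=O\big(\log_\kappa n\cdot\log_{1/p}(n/\epsilon)\big)$.*

Theorems 1 and 2 are proved in Sec. A.

## 5 Lower Bounds on the Length

### 5.1 Worst-case Failures

Call $C\subseteq E$ a *backbone* if $\mathcal G[C']$ is exact for every $C'\supseteq C$. Having $f+1$ disjoint backbones is clearly sufficient for $f$-resilience. It is also necessary.

**Theorem 3.** *A sequence of graphs is $f$-resilient if and only if it has $f+1$ pairwise disjoint backbones.*

The proof shows that $f$ of these backbones can be chosen to consist entirely of edges whose endpoints already agree in the failure-free run. Thus spare edges give resilience only when they contain a complete averaging scheme of their own.

**Corollary 1.** *For every $n$, $k$, and $f\ge0$,*

$$(f+1)\log_{\gamma_k}n\ \le\ T_{\rm adv}(n,k,f)\ \le\ (f+1)(2\log_{k+1}n+2).$$

*If $n=2^d$, then $T_{\rm adv}(n,1,f)=(f+1)d$. If in addition $d\ge2$ and $f$ is odd, then*

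$$\tfrac12(f+1)d\ \le\ T_{\rm adv}(n,2,f)\ \le\ \tfrac12(f+1)(d+1).$$

Therefore, repeating the Base-$(k+1)$ Graph is optimal up to a constant factor, and the bases $\gamma_1=2$ and $\gamma_2=4$ are sharp. Repetition does not always give the optimal constant. For $k=2$, it takes at least $(f+1)\log_3n\approx0.63(f+1)d$ rounds. The proofs are given in Sec. B.

### 5.2 Random Failures

**Theorem 4.** *Let*

$$H=\min\Big\{\ln\gamma_k,\ 2\ln\frac6p\Big\},\qquad \Lambda=\ln\Big(\frac1\epsilon\sqrt{\frac n{\ln\gamma_k}}\Big).$$

*For every $n$ and $k$,*

$$T_{\rm rand}(n,k,p,\epsilon)\ \ge\ (1-\epsilon)\cdot\frac{\ln n}{H}\cdot\frac{\Lambda}{\ln(1/p)+4}.$$

**Corollary 2.** *Suppose that $p\ge1/n$. For every $n$ and $k$,*

$$T_{\rm rand}(n,k,p,1/2)=\Theta\big(\log_\kappa n\cdot\log_{1/p}n\big).$$

*The same holds for every fixed $\epsilon$. If $n$ is a power of $2$, then $T_{\rm rand}(n,k,p,\epsilon)=\Theta\big(\log_\kappa n\cdot\log_{1/p}(n/\epsilon)\big)$ uniformly in $\epsilon$.*

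Theorem 4 does not follow directly from Theorem 3, because exactness is not monotone in the set of working edges. Two failures can cancel, and a reliable sequence need not even be exact when nothing fails.

The proof in Sec. C instead follows the conditional probability that an error created at an edge survives to the end. These probabilities are martingales, and we use them to assign random lengths to the edges. The lengths are small on average, but in a successful run every route by which an error could reach the output is long. A weighted version of Theorem 3 then forces the sequence to be long.

## 6 Conclusion

We determined, up to constant factors, the optimal length of a finite-time convergent sequence under worst-case failures, and under random failures with a fixed success probability. The results hold for every number of nodes and every maximum degree. Under worst-case failures, repeating the Base-$(k+1)$ Graph attains the optimal order. Under random failures, the Repeated Overlap Graph does.

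Our lower bounds concern exact averaging by mixing matrices chosen in advance. They do not cover protocols that adapt to observed failures or keep additional state. They also do not imply that Decentralized SGD must slow down, since its analysis needs only contraction in expectation [8].

One case remains open. When $n$ is not a power of $2$ and $\epsilon$ is much smaller than any fixed power of $p$, our bounds do not match. For fixed $p$ and $\epsilon=1/n$, they are $\Omega(\log^2n)$ and $O(\log^3n)$.

## A Proof of Theorems 1 and 2

**Proof of Theorem 1.** Only exactness needs proof, and we may assume that $n$ is not a power of $2$. Then $n$ does not divide $rN=nN-N^2$, so $0<\theta<1$.

After Step 1, nodes $1,\dots,r$ hold a common parameter $y$, and the other $N$ nodes hold a common parameter $y'$. The global average is $\bar x=(ry+Ny')/n$.

The set $S_3$ contains $j$ nodes of the first kind and $N-j$ of the second. Since $j<r<N$, it contains node $r+1$ but not node $1$. After Step 2, the sum over $S_3$ is therefore

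$$(j+\theta)y+(N-j-\theta)y'=\frac{rN}{n}y+\frac{N^2}{n}y'=N\bar x.$$

After Step 3, every node of $S_3$ holds $\bar x$, and the other $r$ parameters sum to $r\bar x$. Thus the sum over $S_4$ is $N\bar x$, and after Step 4 every node holds $\bar x$. ∎

**Proof of Theorem 2.** The right-hand side of Eq. (2) is at least $\kappa^{1/4}$ and less than $2b\le b^2$. Hence $b\ge\kappa^{1/8}$. Since $\kappa\le n$, the length of $\mathcal O_b^R$ is $O(R\log_\kappa n)$. Its maximum degree is at most $b-1\le k$.

One copy of a clique contains a failed edge with probability at most $\binom b2p\le\sqrt p$. By absorption within the clique, its $R$ consecutive copies average it exactly unless all of them contain a failed edge.

The sequence $\mathcal O_b$ has at most $4n$ clique rounds, and hence at most $2n^2$ cliques with two or more nodes. Take $R=\lceil2\log_{1/p}(2n^2/\delta)\rceil$. By the union bound, all cliques are averaged exactly with probability at least $1-\delta$.

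If $n$ is a power of $2$, there is no further edge, and $\delta=\epsilon$ gives the second bound.

For general $n$, take $\delta=p/4$. Then $R=O(\log_{1/p}n)$ because $p\ge1/n$. Allowing for the edge of Step 2, the sequence $\mathcal O_b^R$ fails to be exact with probability at most $5p/4\le\sqrt p$. By absorption, a concatenation of $\lceil2\log_{1/p}(1/\epsilon)\rceil$ copies is $(p,\epsilon)$-reliable. ∎

## B Proof of Theorem 3 and Corollary 1

We first describe how errors travel through a sequence.

- An edge $e$ is *initial* if $W^{(1:t(e)-1)}u_e\ne0$.
- An edge $e$ is *terminal* if $u_e^\top W^{(t(e)+1:m)}\ne0$.
- We write $e\to e'$ if $t(e)<t(e')$ and $u_e^\top W^{(t(e)+1:t(e')-1)}u_{e'}\ne0$.

Thus the endpoints of an initial edge can disagree when it is used, and an error made at a terminal edge reaches the output. A *chain* is a path $e_1\to\cdots\to e_s$ with $s\ge1$, where $e_1$ is initial and $e_s$ is terminal.

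**Lemma 1 (Effect of Failures).** *Let $\mathcal G$ be exact. Every set of edges that meets all chains is a backbone. If $\mathcal G$ is $f$-resilient, then every chain has at least $f+1$ edges.*

*Proof.* The failure of $e$ adds $w_eu_eu_e^\top$ to $W^{(t(e))}$. Expanding the product of the mixing matrices of $\mathcal G[E\setminus F]$ gives $J$ plus the terms

$$\Big(\prod_{a=1}^sw_{e_a}\Big)\Big(\prod_{a=1}^{s-1}u_{e_a}^\top W^{(t_a+1:t_{a+1}-1)}u_{e_{a+1}}\Big)\big(W^{(1:t_1-1)}u_{e_1}\big)\big(u_{e_s}^\top W^{(t_s+1:m)}\big).$$

There is one term for each nonempty list $e_1,\dots,e_s$ of edges in $F$ whose rounds satisfy $t_1<\dots<t_s$. A term is nonzero if and only if its list is a chain. Hence the product is $J$ whenever $F$ contains no chain, which proves the first claim.

If $F$ is the edge set of a shortest chain, exactly one term is nonzero, so the product is not $J$. This proves the second claim. ∎

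**Lemma 2 (Layers).** *Let $\mathcal G$ be exact, and give each edge a length $\lambda_e\ge0$. Suppose that every chain has total length at least $\Lambda>0$. Then there are backbones $C_x$, for $x\in(0,\Lambda]$, such that $\{x:e\in C_x\}$ is a possibly empty half-open interval of length at most $\lambda_e$ for every $e$.*

*Proof.* Let $D(e)$ be the minimum total length of a path from an initial edge to $e$, counting $e$ itself. Edges with no such path lie on no chain, and we ignore them. Put

$$C_x=\{e:\ D(e)-\lambda_e<x\le D(e)\}.$$

Consider a chain $e_1\to\cdots\to e_s$. Since $e_s$ is terminal, $D(e_s)\ge\Lambda\ge x$. Let $a$ be the first index with $D(e_a)\ge x$.

If $a=1$, then $D(e_a)-\lambda_{e_a}=0<x$. Otherwise, $D(e_a)-\lambda_{e_a}\le D(e_{a-1})<x$. In both cases $e_a\in C_x$. Thus $C_x$ meets every chain, and it is a backbone by Lemma 1. ∎

**Proof of Theorem 3.** If there are $f+1$ disjoint backbones, any $f$ failures leave one of them intact. Conversely, let $\mathcal G$ be $f$-resilient. By Lemma 1, we may apply Lemma 2 with $\lambda_e=1$ and $\Lambda=f+1$. The backbones $C_1,\dots,C_{f+1}$ are disjoint, because a half-open interval of length at most $1$ contains at most one integer. Among them, only $C_1$ contains initial edges. ∎

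Next, we show that every backbone is expensive. The second term of the minimum below is needed only in Sec. C.

**Lemma 3 (Cost of a Backbone).** *For each edge $e=(i,j)$, choose $\sigma_e$ with $0\le\sigma_e\le\min\{W^{(t(e))}_{ii},W^{(t(e))}_{jj}\}$, and put*

$$c_e=2\min\Big\{h(w_e),\ w_e\Big(1+\ln\frac1{\sigma_e}\Big)\Big\}, \tag{3}$$

*where $\ln(1/0)=\infty$. If $\mathcal G[C]$ is exact, then $\sum_{e\in C}c_e\ge n\ln n$.*

*Proof.* Deleting edges only increases diagonal entries, so we may assume $C=E$. Call $e$ *light* if the second term in Eq. (3) is strictly smaller than the first, and *heavy* otherwise.

Let $M^{(t)}$ be the mixing matrix of round $t$ after the light edges are deleted. Light edges have $\sigma_e>0$, so $M^{(t)}_{ij}>0$ implies $W^{(t)}_{ij}>0$, including when $i=j$.

Consider a random walk $v_0,\dots,v_m$ with a uniform starting node and transition matrices $M^{(t)}$. Each $v_t$ is uniform. All entries of the $W^{(t)}$ are nonnegative, so

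$$\prod_{t=1}^mW^{(t)}_{v_{t-1}v_t}\le W^{(1:m)}_{v_0v_m}=\frac1n.$$

Taking logarithms and expectations gives

$$n\ln n\le\sum_{t=1}^m\sum_{i=1}^n\sum_{j=1}^nM^{(t)}_{ij}\ln\frac1{W^{(t)}_{ij}}, \tag{4}$$

where terms with $M^{(t)}_{ij}=0$ are omitted.

Fix $t$ and $i$, and let $g(x)=(1-x)\ln\frac1{1-x}$. With $e$ ranging over the edges at $i$ in round $t$, the innermost sum in Eq. (4) equals

$$\sum_{e\text{ heavy}}w_e\ln\frac1{w_e}+\sum_{e\text{ light}}w_e\ln\frac1{W^{(t)}_{ii}}+g\Big(\sum_ew_e\Big).$$

The function $g$ is concave on $[0,1]$ with $g(0)=0$, so it is subadditive. It also satisfies $g(x)\le x$. Hence the expression above is at most

$$\sum_{e\text{ heavy}}h(w_e)+\sum_{e\text{ light}}w_e\Big(1+\ln\frac1{\sigma_e}\Big)=\frac12\sum_ec_e.$$

Summing over $t$ and $i$ counts every edge twice, which proves the lemma. ∎

We also need a bound for a single round. If the maximum degree is at most $k$, then

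$$\sum_{e\in E^{(t)}}2h(w_e)\le n\ln\gamma_k. \tag{5}$$

Indeed, for $k=1$ each node contributes at most $\ln2$. For $k\ge2$, pad the list of weights at a node with zeros until it has $k$ entries. These entries sum to at most $1$, and $h$ is concave and increases on $[0,1/2]$. The node therefore contributes at most $kh(1/k)=\ln\gamma_k$.

**Proof of Corollary 1.** Apply Lemma 3 with $\sigma_e=0$ to the $f+1$ disjoint backbones of Theorem 3. Together with Eq. (5), this gives $(f+1)n\ln n\le mn\ln\gamma_k$, which is the lower bound.

By absorption, a concatenation of $f+1$ exact sequences is $f$-resilient. For the general upper bound, use the Base-$(k+1)$ Graph. It is exact, has maximum degree at most $k$, and has length at most $2\log_{k+1}n+2$ [17, Theorem 1 and Corollary 1]. For $k=1$ and $n=2^d$, use $\mathcal H_2([n])$, whose length is $d$.

It remains to treat $k=2$ and $n=2^d$. Let $P_a$ be the mixing matrix that averages across bit $a$. These matrices are commuting projections. Consider the $d+1$ rounds

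$$P_1,\quad P_1+P_2-I,\quad\dots,\quad P_{d-1}+P_d-I,\quad P_d.$$

Round $t$ consists of the hypercube edges in those directions among $t-1$ and $t$ that lie in $[d]$. All weights are $1/2$, so this is a valid sequence of maximum degree $2$. Induction from each end gives

$$W^{(1:t)}=P_1\cdots P_t,\qquad W^{(t+1:d+1)}=P_t\cdots P_d\qquad(t\in[d]).$$

Hence the sequence is exact. Moreover, in round $t$, the edges in direction $t-1$ are not initial and those in direction $t$ are not terminal. No single edge is therefore a chain, and the sequence is $1$-resilient by Lemma 1.

For odd $f$, concatenate $(f+1)/2$ copies. Under any $f$ failures, some copy suffers at most one failure and remains exact. ∎

## C Proof of Theorem 4 and Corollary 2

Fix a $(p,\epsilon)$-reliable sequence of length $m$ and maximum degree at most $k$. Let $z_e=1$ if $e$ works and $z_e=0$ if it fails. In this section, $W^{(t)}$ denotes the realized matrix

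$$W^{(t)}=I-\sum_{e\in E^{(t)}}z_ew_eu_eu_e^\top.$$

The notions *initial*, *terminal*, and $\to$ refer to these random matrices. We apply them to all edges of $E$, including failed ones.

Let $A$ be the event $W^{(1:m)}=J$. Let $\mathcal F_t$ be generated by the variables $z_e$ of rounds $1,\dots,t$. The probability space is finite, and every outcome has positive probability.

Let $s_i^{(t)}$ be the total weight of the failed edges at node $i$ in round $t$, so that $s_i^{(t)}\le W_{ii}^{(t)}$. For a working edge $e=(i,j)$ of round $t$, define $c_e$ by Eq. (3) with $\sigma_e=\min\{s_i^{(t)},s_j^{(t)}\}$. For a failed edge, put $c_e=0$. We write $\|Z\|_2=(\mathbb EZ^2)^{1/2}$.

The first lemma explains why degrees above $1/p$ do not help.

**Lemma 4 (Cost of a Round).** *For every $t$, we have $\sum_{e\in E^{(t)}}\|c_e\|_2\le nH$.*

*Proof.* The bound $n\ln\gamma_k$ follows from Eq. (5). For the other bound, all edges below belong to round $t$, and we omit the superscript $(t)$. For $e\ni i$, put

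$$s_{i,e}=w_e+\sum_{e'\ni i,\ e'\ne e}(1-z_{e'})w_{e'}\ \in(0,1].$$

This variable has the distribution of $s_i$ conditioned on the failure of $e$.

If $e=(i,j)$ works, then $w_e+\sigma_e=\min\{s_{i,e},s_{j,e}\}$. Using $h(w)\le w(1+\ln\frac1w)$ and $1+\ln2\le\ln6$, we obtain

$$c_e\le2w_e\Big(1+\ln\frac1{\max\{w_e,\sigma_e\}}\Big)\le2w_e\ln\frac6{w_e+\sigma_e}\le2w_e\Big(\ln\frac6{s_{i,e}}+\ln\frac6{s_{j,e}}\Big). \tag{6}$$

The final bound on $c_e$ also holds when $e$ fails.

The function $\varphi(x)=x\ln^2(6/x)$, with $\varphi(0)=0$, is concave on $[0,1]$ and increasing on $[0,1/2]$. We have $s_i=\sum_{e\ni i}(1-z_e)w_e$ and $\mathbb Es_i\le p$. Expanding the factor $s_i$ in $\varphi(s_i)$ and applying Jensen's inequality gives

$$p\sum_{e\ni i}w_e\,\mathbb E\ln^2\frac6{s_{i,e}}=\mathbb E\varphi(s_i)\le\varphi(p)=p\ln^2\frac6p.$$

Since $\sum_{e\ni i}w_e\le1$, the Cauchy–Schwarz inequality yields

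$$\sum_{e\ni i}w_e\Big\|\ln\frac6{s_{i,e}}\Big\|_2\le\ln\frac6p.$$

Taking norms in Eq. (6) and summing over the edges gives the bound $2n\ln(6/p)$. ∎

The next two lemmas show that successful runs contain, on average, few edges that are both initial and terminal.

**Lemma 5 (Anti-concentration).** *Let $\Phi$ be a matrix-valued affine function of the variables $z_e$, in which exactly $N$ variables have nonzero coefficients. Then $q=\Pr(\Phi=0)$ satisfies $q\sqrt N\le3(1-q)/p$.*

*Proof.* We may assume $N\ge1$. Generate the variables as follows. Each is declared *free* independently with probability $2p$. A free variable is uniform on $\{0,1\}$, and all other variables equal $1$. Let $N'\sim\mathrm{Bin}(N,2p)$ count the free variables with nonzero coefficients.

Erdős's theorem [3] states that a sum of $j$ independent uniform bits with nonzero real coefficients takes any given value with probability at most $\binom j{\lfloor j/2\rfloor}2^{-j}$. It applies to $\Phi$ after composing with a linear functional that vanishes on none of the $N$ coefficients. This bound is at most $(j+1)^{-1/2}$, and it is at most $1/2$ when $j\ge1$. Therefore,

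$$q\le\Big(\mathbb E\frac1{N'+1}\Big)^{1/2}\le\frac1{\sqrt{2pN}},\qquad 1-q\ge\frac12\Pr(N'\ge1)\ge\frac{1-\exp(-2pN)}2.$$

If $pN\ge1$, the first estimate gives $1-q\ge1/4$ and $q\sqrt N\le(2p)^{-1/2}\le1/(2p)\le2(1-q)/p$.

If $pN<1$, the second estimate gives $1-q\ge pN/3$, so $q\sqrt N\le N\le3(1-q)/p$. ∎

**Lemma 6 (Pivotal Edges).** *For every $t$,*

$$\sum_{e\in E^{(t)}}2h(w_e)\Pr(A,\ e\text{ is initial and terminal})\le\frac{3\epsilon}p\sqrt{2n\ln\gamma_k}.$$

*Proof.* Condition on all variables outside round $t$. This determines the set $\Pi$ of edges in round $t$ that are both initial and terminal. The matrix $W^{(1:m)}-J$ is affine in the remaining variables, and the coefficient of $z_e$ is

$$-w_e\big(W^{(1:t-1)}u_e\big)\big(u_e^\top W^{(t+1:m)}\big).$$

This coefficient is nonzero exactly when $e\in\Pi$.

Let $q$ be the conditional probability of $A$. By Eq. (5), the bound $h\le1$, and Lemma 5,

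$$q\sum_{e\in\Pi}2h(w_e)\le q\min\{2|\Pi|,\ n\ln\gamma_k\}\le q\sqrt{2|\Pi|\,n\ln\gamma_k}\le\frac{3(1-q)}p\sqrt{2n\ln\gamma_k}.$$

Take expectations and use $\mathbb E(1-q)\le\epsilon$. ∎

We now define the edge lengths. For each edge $e$, let

$$B_e=A\cap\{e\text{ is terminal}\},\qquad Y_{e,t}=\Pr(B_e\mid\mathcal F_t),\qquad \beta_e=Y_{e,t(e)-1}.$$

If $\beta_e>0$, put

$$X_e=\ln\Big(\max_{t(e)-1\le t\le m}\frac{Y_{e,t}}{\beta_e}\Big),$$

and otherwise put $X_e=0$. Then $X_e\ge0$. A nonnegative martingale stays at zero once it is zero, so in both cases

$$Y_{e,t}\le\beta_e\exp(X_e)\qquad\text{for all }t\ge t(e)-1. \tag{7}$$

The maximal inequality for nonnegative martingales, applied conditionally on $\mathcal F_{t(e)-1}$, gives $\Pr(X_e\ge x)\le\exp(-x)$ for $x>0$. In particular, $\|X_e\|_2\le\sqrt2$.

With $\Lambda$ as in Theorem 4 and $Q=\exp(\Lambda-1)$, define

$$\lambda_e=\ln\frac1p+X_e+Qp\,\beta_e\,\mathbf 1\{e\text{ is initial}\}. \tag{8}$$

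Note that $\Lambda>0$, because $\ln\gamma_k\le\ln(3n)<n$.

**Lemma 7 (Length of Chains).** *On the event $A$, every chain has total length at least $\Lambda$.*

*Proof.* We first claim that

$$Y_{e,t(e')-1}\ge p\,\beta_{e'}\qquad\text{whenever } e\to e' \text{ and } e' \text{ is not initial}. \tag{9}$$

Write $t'=t(e')$. Both conditions in Eq. (9) are determined by $\mathcal F_{t'-1}$. Assume that they hold, and fix all variables except $z_{e'}$.

Since $e'$ is not initial, $W^{(1:m)}$ does not depend on $z_{e'}$. Whether $e'$ is terminal does not depend on $z_{e'}$ either. Thus the fixed variables determine whether $B_{e'}$ occurs.

Suppose that it does. Then $A$ holds for both values of $z_{e'}$. The vector $u_e^\top W^{(t(e)+1:m)}$ is affine in $z_{e'}$, with coefficient

$$-w_{e'}\big(u_e^\top W^{(t(e)+1:t'-1)}u_{e'}\big)\,u_{e'}^\top W^{(t'+1:m)}\ne0.$$

Hence $e$ is terminal for at least one value of $z_{e'}$. Each value has probability at least $p$, so

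$$\Pr(B_e\mid\text{all variables except }z_{e'})\ge p\,\mathbf 1_{B_{e'}}.$$

Taking conditional expectations given $\mathcal F_{t'-1}$ proves Eq. (9).

Now fix an outcome in $A$ and a chain $e_1\to\cdots\to e_s$. Lengths are nonnegative, so we may discard the part before the last initial edge and assume that only $e_1$ is initial.

The event $B_{e_s}$ occurs, so $Y_{e_s,m}=1$. By Eqs. (7) and (9),

$$1\le\beta_{e_s}\exp(X_{e_s}),\qquad p\,\beta_{e_{a+1}}\le\beta_{e_a}\exp(X_{e_a})\quad(1\le a<s).$$

Combining these inequalities gives $p^{s-1}\le\beta_{e_1}\exp(\sum_aX_{e_a})$. In particular, $y=p\beta_{e_1}$ is positive, and

$$\sum_{a=1}^s\lambda_{e_a}=s\ln\frac1p+\sum_{a=1}^sX_{e_a}+Qy\ \ge\ \ln\frac1y+Qy\ \ge\ 1+\ln Q=\Lambda.$$

The last inequality is $x-\ln x\ge1$ with $x=Qy$. ∎

**Proof of Theorem 4.** On $A$, the sequence formed by the working edges is exact. By Lemma 7, we may apply Lemma 2 to it with the lengths in Eq. (8). By Lemma 3, each resulting backbone $C_x$ has cost at least $n\ln n$. Thus, on $A$,

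$$\sum_ec_e\lambda_e\ge\int_0^\Lambda\sum_{e\in C_x}c_e\,dx\ge\Lambda\,n\ln n.$$

The left-hand side is always nonnegative, so

$$\mathbb E\sum_ec_e\lambda_e\ge(1-\epsilon)\Lambda\,n\ln n. \tag{10}$$

We now bound the same expectation from above. For the first two terms of Eq. (8), the Cauchy–Schwarz inequality and Lemma 4 give

$$\mathbb E\sum_ec_e\Big(\ln\frac1p+X_e\Big)\le mnH\Big(\ln\frac1p+\sqrt2\Big).$$

For the third term, the event that $e$ is initial belongs to $\mathcal F_{t(e)-1}$. Hence

$$\mathbb E\big[\beta_e\mathbf 1\{e\text{ is initial}\}\big]=\Pr(A,\ e\text{ is initial and terminal}).$$

By $c_e\le2h(w_e)$ and Lemma 6, the third term contributes at most

$$3Qm\epsilon\sqrt{2n\ln\gamma_k}=3\sqrt2\exp(-1)\,mn\le2.3\,mnH,$$

where we used $H\ge\ln2$. Since $\sqrt2+2.3<4$, we conclude that

$$\mathbb E\sum_ec_e\lambda_e\le mnH\Big(\ln\frac1p+4\Big).$$

Comparing this with Eq. (10) proves the theorem. ∎

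**Proof of Corollary 2.** We have $\ln\gamma_k\le2\ln(k+1)$ and $2\ln(6/p)\le8\ln(1/p)$, so $H\le8\ln\kappa$. We also have $\ln(1/p)+4\le7\ln(1/p)$. Finally, $\ln\gamma_k\le\ln(3n)\le2\sqrt n$ and $\epsilon\le1/2$ imply $\Lambda\ge\frac14\ln(n/\epsilon)$.

Theorem 4 therefore gives

$$T_{\rm rand}(n,k,p,\epsilon)=\Omega\big(\log_\kappa n\cdot\log_{1/p}(n/\epsilon)\big).$$

Theorem 2 supplies the matching upper bounds. ∎
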